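# Pure phases of permissive bounded-degree spin systems with a uniform spectral gap are factors of i.i.d.

Claude

*Autonomous unpublished manuscript*

## Abstract

Dobrushin's condition gives both rapid mixing of the Glauber dynamics and uniqueness of the Gibbs measure. Hayes showed that a bound on the $\ell_2$ operator norm of the influence matrix is enough for rapid mixing, and observed that uniqueness may then fail.

We prove a structure theorem that holds in its place. Consider a permissive spin system with bounded interactions on a graph of bounded degree. Suppose that the Glauber dynamics on every set of $n$ sites, under every boundary condition, has spectral gap $\Omega(1/n)$. Then every extremal Gibbs measure is a *factor of i.i.d.*: it can be generated from independent labels by a rule that respects all its symmetries. Once independent labels are attached to the sites, it is even isomorphic to an i.i.d. process. We do not assume amenability, monotonicity or uniqueness.

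On a Cayley graph, under the same assumptions, we also count the configurations that imitate an invariant extremal measure on any sequence of finite graphs converging locally to the Cayley graph. Their exponential growth rate does not depend on the sequence and has an explicit formula.

The results apply to the Ising and Potts models and to colorings under Hayes's condition. They also apply to the hard-core model on planar graphs of bounded degree at fugacity at most $1/1443$.

## 1 Introduction

Let $G=(V,E)$ be a countable graph of maximum degree at most $\Delta$, and let $Q$ be a finite set of spins. A spin system puts weights on sites and edges, and so prescribes the distribution of any finite set of spins given all the others. When $G$ is infinite, many probability measures can obey the same prescription. These are the *Gibbs measures*. The extremal ones are the *pure phases*.

EXAMPLE: THE ISING AND POTTS MODELS. In the Ising model $Q=\{-1,1\}$ and an edge has weight $\exp(\beta\sigma_u\sigma_v)$. In the Potts model $Q$ is arbitrary, and an edge has weight $e^\beta$ if its spins agree and $1$ otherwise.

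EXAMPLE: THE HARD-CORE MODEL. Each site is occupied or empty. An occupied site has weight $\lambda$, and no two occupied sites may be adjacent.

EXAMPLE: COLORINGS. There are $k\ge\Delta+1$ spins, and adjacent spins must differ.

These systems are *permissive*: whatever the neighbors of a site do, some spin is allowed there. We say that a system has a *uniform gap* if the Glauber dynamics on every set of $n$ sites, under every boundary condition, has spectral gap at least $\gamma/n$ for a fixed $\gamma>0$.

Hayes [14] obtained such a bound whenever the influence matrix has $\ell_2$ operator norm below one. On a regular tree of large degree this covers the Ising model up to $\beta$ of order $1/\sqrt\Delta$, while uniqueness ends at order $1/\Delta$. His paper closes by attributing the discrepancy to the difference between the $\ell_2$ and $\ell_\infty$ norms. This leaves a natural question. What does rapid mixing say about the Gibbs measures when there is more than one?

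One answer is known. A spectral gap forces correlations to decay in mean square, which yields extremality [4, 16]. We ask for a more constructive property. Give each site an independent uniform label. A measure is a *factor of i.i.d.* if a sample can be computed from these labels by a measurable rule that commutes with the symmetries of the measure. For a transitive symmetry group, this says that one local algorithm, run at every site, produces the measure with an error per site that vanishes as its radius grows.

The standard constructions use coupling from the past. They need a condition that implies uniqueness [3, 21], or else monotonicity, in which case they produce the maximal and minimal phases [13]. Other phases on nonamenable graphs are much harder. Even for the free Ising measure on a regular tree, passing the uniqueness threshold was an open problem [15] until the work of Nam, Sly and Zhang [19].

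Our main result treats all pure phases of a general system.

**Theorem 1.** *Consider a permissive spin system with bounded interactions on a graph of bounded degree, and suppose it has a uniform gap. Then every extremal Gibbs measure $\mu$ is a factor of i.i.d. Moreover, the product of $\mu$ with i.i.d. uniform labels is isomorphic to i.i.d. uniform labels, by a map that commutes with the symmetries of $\mu$.*

Theorem 12 extends this to all Gibbs measures under the same assumptions. A configuration with labels attached splits into its phase and independent i.i.d. noise.

The construction also yields a counting theorem. Let $G$ be a Cayley graph, and let $G_n$ be finite graphs converging locally to $G$. Nothing is assumed about the spectra of the $G_n$, and the Glauber dynamics on them may be exponentially slow.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\mu$ be a translation-invariant extremal Gibbs measure on an infinite Cayley graph. The number of configurations on $G_n$ whose local statistics approximate $\mu$ has exponential growth rate*
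$$h(\mu)=\mathbf E\,H\big(\sigma_o\mid \sigma_w:\ u_w<u_o\big).$$
*Here $o$ is the identity, $\sigma\sim\mu$, $H$ is entropy, and the expectation is over i.i.d. uniform variables $u_w$.*

The precise statement is Theorem 13. In the language of ergodic theory, the sofic entropy [5] of $\mu$ equals its percolative entropy for every sofic approximation. The upper bound is known [2, 20]. Equality was obtained under strong spatial mixing and related uniqueness assumptions by Austin and Podder [2] and by Alpeev [1]. Montanari and Ren [18] prove locality of the Ising free energy when the finite graphs themselves satisfy a spectral condition.

The proofs observe the spins through Gaussian noise. This is Eldan's stochastic localization [9], in the form described in [8]. Nam, Sly and Zhang introduced such a process to the factor problem. Bounding its sensitivity by covariance matrices is in the spirit of [17]. To our recollection, 2026 preprints of OpenAI use this process for spanning forests and for the free Ising model on regular trees. We have not consulted them, and we claim no priority for the Ising model on regular trees.

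Two difficulties arise in our setting. First, noisy observations act as arbitrary external fields, and fields can destroy the gap. For the hard-core model they raise the fugacity without bound. We show that a uniform gap does control arbitrary fields on a sufficiently sparse set (Theorem 10), and we reveal one sparse set at a time. Second, the observation process solves an infinite system of equations whose influences need not be summable. We show that an $\ell_2$ bound suffices for its driving noise to determine it (Theorem 11).

## 2 Main Results

Write $q=|Q|$, and write $B_r(A)$ for the set of sites within distance $r$ of $A$. We take $\Delta\ge1$.

**Definition 3.** A *spin system with bounded interactions* has a weight function on $Q$ for each site and on $Q^2$ for each edge. All weights lie in $\{0\}\cup[b,1]$ for a fixed $b>0$. An assignment of spins to a subset of $V$ is *feasible* if every site and edge inside the subset has positive weight. The system is *permissive* if, for every site $v$ and every assignment to its neighbors, some spin at $v$ gives positive weight to $v$ and to all edges at $v$. Feasible assignments then extend greedily to all of $V$.

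Let $\Lambda$ be finite and let $\xi$ be feasible on $V\setminus\Lambda$. The measure $\pi_\Lambda^\xi$ is supported on configurations that agree with $\xi$ off $\Lambda$. It is proportional to the product of the weights of the sites and edges meeting $\Lambda$. A *Gibbs measure* is a measure on feasible configurations with these conditional distributions.

We use some standard facts [11, Chapter 7]. A Gibbs measure is extremal exactly when its tail $\sigma$-field is trivial. If $\mu$ is any Gibbs measure and $\sigma\sim\mu$, the *phase* $\Pi=\mu(\cdot\mid\text{tail})$ is almost surely an extremal Gibbs measure. Given $\Pi$, the configuration $\sigma$ has law $\Pi$.

**Definition 4.** The system has *uniform gap* $\gamma>0$ if, for all $\pi=\pi_\Lambda^\xi$ and all $f$,
$$\operatorname{Var}_\pi f\le\frac1\gamma\sum_{v\in\Lambda}\pi(\operatorname{Var}_v f).\tag{1}$$
Here $\operatorname{Var}_v$ is the conditional variance given all spins except the one at $v$. Equivalently, the heat bath Glauber dynamics for $\pi$ has spectral gap at least $\gamma/|\Lambda|$.

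**Definition 5.** A *symmetry* of $\mu$ is an automorphism of $G$ that preserves $\mu$. A measurable map is *equivariant* if it commutes almost surely with each symmetry. The measure $\mu$ is a *factor of i.i.d.* if it is the image of i.i.d. uniform labels on $V$ under an equivariant map.

For the rest of this section the system is permissive and has bounded interactions and uniform gap $\gamma$. We begin with three elementary bounds. Put $\kappa=q^{\Delta+1}b^{-(\Delta+1)^2}$.

**Lemma 6.**

*(a) If $v\in\Lambda$ and the spin $c$ at $v$ is feasible together with $\xi$, then $\pi_\Lambda^\xi(\sigma_v=c)\ge1/\kappa$.*

*(b) Suppose the boundary conditions $\xi,\xi'$ differ only at $u$. Let $N$ be the set of neighbors of $u$ in $\Lambda$. On the spins in $\Lambda\setminus N$, the measure $\pi_\Lambda^{\xi'}$ has a density with respect to $\pi_\Lambda^\xi$. This density is at most $\kappa^2$ and depends only on spins in $B_2(u)$.*

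*(c) Let $p,p'$ be distributions on a finite set, with $p\ge1/\kappa$ everywhere. For any function $h$, the normalizations $p_h,p'_h$ of $pe^h,p'e^h$ satisfy $\|p_h-p'_h\|_1\le2\kappa\|p-p'\|_\infty$.*

*Proof.* For (a), condition on all spins except those at $v$ and its neighbors in $\Lambda$. There are at most $q^{\Delta+1}$ completions, each with weight at most one. By permissiveness, one with $\sigma_v=c$ has weight at least $b^{(\Delta+1)^2}$.

For (b), sum over the spins in $N$ the product of the weights meeting $N$. For either spin at $u$, the sum lies in $[b^{(\Delta+1)^2},q^{\Delta+1}]$. The density is the ratio of these two sums, normalized.

For (c), we have $|pe^h-p'e^h|\le\kappa\|p-p'\|_\infty\,pe^h$ pointwise. Normalizing at most doubles the relative $\ell_1$ error. □

The next lemma bounds the influences of the boundary in $\ell_2$. Put $C_0=\gamma^{-1}\kappa^4(1+\Delta^2)^2$.

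**Lemma 7.** *Let $f$ be a function of the spins in $A\subseteq\Lambda$. Let $D\subseteq V\setminus\Lambda$ contain no neighbor of $A$. For each $u\in D$, let $\xi^u$ be a boundary condition that differs from $\xi$ only at $u$. Then*
$$\sum_{u\in D}\big(\pi_\Lambda^{\xi^u}(f)-\pi_\Lambda^\xi(f)\big)^2\le C_0\operatorname{Var}_{\pi_\Lambda^\xi}f.$$

*Proof.* Let $t_u$ be the difference inside the square. Only finitely many $t_u$ are nonzero. By Lemma 6(b), $t_u=\operatorname{Cov}(f,\varphi_u)$, where $0\le\varphi_u\le\kappa^2$ depends only on $B_2(u)$. Balls of radius two have at most $1+\Delta^2$ sites, so (1) gives
$$\operatorname{Var}\Big(\sum_u t_u\varphi_u\Big)\le\frac{\kappa^4}{\gamma}\sum_{w}\Big(\sum_{u\in B_2(w)}|t_u|\Big)^2\le C_0\sum_u t_u^2.$$
Now apply Cauchy–Schwarz to $\sum_u t_u^2=\operatorname{Cov}(f,\sum_u t_u\varphi_u)$. □

We also need the mean-square decay of correlations. The argument is the usual one [4]. Put $\theta=\min\{1,\gamma/(e^2\Delta)\}$.

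**Lemma 8.** *Let $f$ take values in $[0,1]$ and depend on a finite set $A$. Let $f_r(\sigma)=\pi^\sigma_{\Lambda\cap B_r(A)}(f)$. Then*
$$\operatorname{Var}_{\pi_\Lambda^\xi}f_r\le(1+|A|)^2e^{-2\theta r}.$$

*Proof.* Let $P_t$ be the Glauber dynamics on $\Lambda$ in which each site updates at rate one. Let $P'_t$ update only the sites in $\Lambda\cap B_r(A)$.

Run the two from the same configuration with the same clocks, making identical updates whenever possible. A disagreement in $A$ at time $t$ requires a walk of $r$ sites, ending in $A$, whose clocks ring in order. Hence
$$\|P_tf-P'_tf\|_\infty\le|A|(\Delta t)^r/r!.$$

The function $f_r$ is a conditional expectation of $P'_tf$. By (1), its standard deviation is therefore at most $e^{-\gamma t}+|A|(\Delta t)^r/r!$. Take $t=r/(e^2\Delta)$. □

**Proposition 9.**

*(a) A Gibbs measure is extremal if and only if it is a weak limit of measures $\pi_{\Lambda_n}^{\xi_n}$ with $\Lambda_n\uparrow V$.*

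*(b) Let $\mu$ be extremal and let $D\subseteq V$. For almost every $\sigma_D$, the measure $\mu(\cdot\mid\sigma_D)$ is a weak limit of measures $\pi_{\Lambda_n}^{\xi_n}$ in which each site of $D$ is eventually outside $\Lambda_n$ and each other site is eventually inside.*

*Proof.* If $\mu$ is extremal, backward martingale convergence gives $\pi^\sigma_{\Lambda_n}\to\mu$ for almost every $\sigma$.

Conversely, let $\mu$ be such a limit, and let $f$ be as in Lemma 8. The function $\sigma\mapsto\pi^\sigma_{B_r(A)}(f)$ is local, so the variance bound passes to $\mu$. It follows that $\mu(f\mid\text{tail})$ has variance zero. Thus the tail is trivial.

For (b), take finite sets $D_k\uparrow D$. Almost surely $\mu(\cdot\mid\sigma_{D_k})\to\mu(\cdot\mid\sigma_D)$. For fixed $k$, part (a) writes $\mu(\cdot\mid\sigma_{D_k})$ as a limit of finite-volume measures conditioned on $\sigma_{D_k}$. These are finite-volume measures on the sets $\Lambda_n\setminus D_k$. A diagonal sequence has the required properties. □

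We now come to the first main step. Call a set *$R$-separated* if its sites are at pairwise distance greater than $R$. Encode the spin at $v$ by the vector $X^v\in\{-1,1\}^Q$ whose only positive coordinate is $\sigma_v$.

**Theorem 10.** *There is $R=R(\Delta,q,b,\gamma)$ with the following property. Let $S\subseteq\Lambda$ be $R$-separated, let $h_v:Q\to\mathbb R$ be arbitrary, and let*
$$\nu(\sigma)\propto\pi_\Lambda^\xi(\sigma)\exp\Big(\sum_{v\in S}h_v(\sigma_v)\Big).$$
*Then the covariance matrix of $(X^v)_{v\in S}$ under $\nu$ has operator norm at most $4$.*

*Proof.* Let $r\ge3$ be a constant to be chosen, and put $R=2r+2$. Let $Q_v$ be the set of spins at $v$ that are feasible together with $\xi$. By permissiveness, $\sigma_S$ has support $\prod_{v\in S}Q_v$.

For a function $F$ on this product, let $|\nabla_vF|(x)$ be the largest difference between two values of $F$ obtained by varying $x_v$. Define
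$$\operatorname{Lip}(F)^2=\max_x\sum_{v\in S}|\nabla_vF|(x)^2.$$
Put $O=\Lambda\setminus B_r(S)$, and define
$$F_1=\nu(F\mid\sigma_O),\qquad PF=\nu(F_1\mid\sigma_S).$$
We will show that $\operatorname{Lip}(PF)\le\frac12\operatorname{Lip}(F)$.

Given $\sigma_O$, the spins in $S$ are independent. The law $p_v(\sigma)$ of the spin at $v$ is the tilt by $h_v$ of its law $p_v^0(\sigma)$ under $\pi^\sigma_{\Lambda\cap B_r(v)}$. By Lemma 6(a), $p_v^0$ has support $Q_v$ and is at least $1/\kappa$ there.

Fix a feasible $\sigma$. For each $u\in O$, let $\sigma^u$ be any feasible configuration that differs from $\sigma$ only at $u$. For $c\in Q_v$, the probability $p_v^0(\sigma)(c)$ is the expectation under $\pi^\sigma_{\Lambda\cap B_r(v)}$ of the function
$$\tau\mapsto\pi^\tau_{\Lambda\cap B_{r-2}(v)}(\text{the spin at }v\text{ is }c).$$
This function depends only on $B_{r-1}(v)$, which has no neighbor in $O$. By Lemma 8, its variance is at most $4e^{-2\theta(r-2)}$. Lemmas 7 and 6(c) now give
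$$\sum_{u\in O}\|p_v(\sigma^u)-p_v(\sigma)\|_1^2\le\varepsilon,\qquad \varepsilon:=16\kappa^2qC_0e^{-2\theta(r-2)}.\tag{2}$$

The balls $B_{r+1}(v)$, $v\in S$, are disjoint. So a site $u\in O$ affects at most one of the laws $p_v$, and for that $v$,
$$|F_1(\sigma^u)-F_1(\sigma)|\le\|p_v(\sigma^u)-p_v(\sigma)\|_1\;\nu\big(|\nabla_vF|\bigm|\sigma_O\big).$$
Squaring, summing, and using (2) and Jensen's inequality, we obtain
$$\sum_{u\in O}\big(F_1(\sigma^u)-F_1(\sigma)\big)^2\le\varepsilon\operatorname{Lip}(F)^2.$$

Conditioning on $\sigma_S=x$ removes the fields $h_v$ and leaves the measure $\pi_{\Lambda\setminus S}^{(\xi,x)}$. By (1), the variance of $F_1$ under this measure is at most $\varepsilon\operatorname{Lip}(F)^2/\gamma$. Apply Lemma 7 with $D=S$, choosing for each $v$ the new spin that changes $PF(x)$ the most. This yields
$$\operatorname{Lip}(PF)^2\le\frac{4C_0\varepsilon}{\gamma}\operatorname{Lip}(F)^2.$$
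Choose $r$ so that the factor on the right is at most $1/4$.

The operator $P$ is self-adjoint and positive semidefinite on functions of $\sigma_S$. An eigenfunction orthogonal to the constants has nonzero Lipschitz norm, so its eigenvalue is at most $1/2$. Hence $\operatorname{Var}_\nu F_1\le\frac12\operatorname{Var}_\nu F$. By the law of total variance and the Efron–Stein inequality,
$$\operatorname{Var}_\nu F\le2\,\nu\big(\operatorname{Var}(F\mid\sigma_O)\big)\le\tfrac12\operatorname{Lip}(F)^2.$$
Finally, $F=\sum_v\langle a_v,X^v\rangle$ has $\operatorname{Lip}(F)^2\le8\sum_v|a_v|^2$. □

The second main step does not involve a graph. We use $|\cdot|$ for the Euclidean norm.

**Theorem 11.** *Let $\mathcal I$ be countable and let $X$ be a random element of $\{-1,1\}^{\mathcal I}$. Suppose that, for every finite $J\subseteq\mathcal I$ and every $y\in\mathbb R^J$, the covariance matrix of $X_J$ under the tilt by $e^{\langle y,X_J\rangle}$ has norm at most $C$.*

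*Let $(Z^i)_{i\in\mathcal I}$ be independent standard Brownian motions, independent of $X$. Define*
$$Y_t=tX+Z_t,\qquad \mathcal F_t=\sigma(Y_s:s\le t),\qquad m_t=\mathbf E(X\mid\mathcal F_t),\qquad W_t=Y_t-\int_0^tm_s\,ds.$$
*Then the $W^i$ are independent standard Brownian motions, and $(X,Z)$ is almost surely a measurable function of $W$.*

*Proof.* Each $W^i$ is a continuous $(\mathcal F_t)$-martingale, and the covariation of $W^i$ and $W^j$ is $\delta_{ij}t$. Lévy's theorem gives the first assertion.

Take finite sets $J_n\uparrow\mathcal I$. By Bayes' rule, the law of $X_{J_n}$ given the observations in $J_n$ up to time $t$ is its tilt by $Y_t^{J_n}$. Let $\phi_n(y)$ be the mean under the tilt by $y$. Define
$$m^n_t=\phi_n(Y_t^{J_n}),\qquad A^n_t=D\phi_n(Y_t^{J_n}),\qquad W^n_t=Y_t^{J_n}-\int_0^tm^n_s\,ds.$$
Then $A^n_t$ is the conditional covariance matrix, so $\|A^n_t\|\le C$. We extend it by zeros to $\ell_2(\mathcal I)$. As above, $W^n$ is a standard Brownian motion. Since $m^n$ is a martingale in the filtration of $Y^{J_n}$, Itô's formula gives $dm^n=A^n\,dW^n$.

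For each $t$, martingale convergence shows that almost surely $m^n_t\to m_t$ and $A^n_t\to A_t$ entrywise, where $A_t=\operatorname{Cov}(X\mid\mathcal F_t)$. In particular $\|A_t\|\le C$. Fix $i\in\mathcal I$ and $T>0$, and let $e_i$ be the $i$th basis vector.

*Step 1: no covariance escapes to infinity.* We claim that
$$\mathbf E\int_0^T|A^n_te_i-A_te_i|^2\,dt\to0.\tag{3}$$
On $J_n$ we have $dW^n=dW+(m-m^n)\,dt$. Hence, for large $n$,
$$m^{n,i}_t-\mathbf EX_i=\int_0^t\langle A^n_se_i,dW_s\rangle+\int_0^tg^n_s\,ds,\tag{4}$$
where
$$g^n_s=\mathbf E\big(\langle A^n_se_i,X-m^n_s\rangle\bigm|\mathcal F_s\big).$$
Jensen's inequality, followed by conditioning on the observations in $J_n$, gives
$$\mathbf E(g^n_s)^2\le\mathbf E\langle A^n_se_i,(A^n_s)^2e_i\rangle\le C^3.$$
So a subsequence of the $g^n$ converges weakly, in $L^2$ of probability and time, to a progressively measurable process $g$. The processes $A^ne_i$ are bounded and converge entrywise, so they converge weakly to $Ae_i$.

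Both integrals in (4) are bounded linear maps into $L^2$. We may therefore pass to the limit:
$$m^i_t-\mathbf EX_i=\int_0^t\langle A_se_i,dW_s\rangle+\int_0^tg_s\,ds.$$
The last term is a continuous martingale of finite variation, so it vanishes. We have obtained the filtering equation of [10] for infinitely many observations. Itô's isometry now gives
$$\mathbf E\int_0^T|A_te_i|^2dt=\operatorname{Var}m^i_T=\lim_n\operatorname{Var}m^{n,i}_T=\lim_n\mathbf E\int_0^T|A^n_te_i|^2dt.$$
Weak convergence and convergence of norms together prove (3).

*Step 2: finitely many coordinates of the noise matter.* For a continuous path $w$ in $\mathbb R^{J_n}$, solve
$$y_t=w_t+\int_0^t\phi_n(y_s)\,ds,$$
and put $F_n(w)=y^i_T$. Then $Y^i_T=F_n(W^n)$. By Gronwall's inequality, $F_n$ is $e^{CT}$-Lipschitz for the norm $\sup_{t\le T}|w_t|$.

The derivative of $F_n$ at $W^n$ in a Cameron–Martin direction $k$ is $\int_0^T\langle z^n_s,\dot k_s\rangle\,ds$, where
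$$z^n_s=e_i+\int_s^TA^n_tz^n_t\,dt.$$
Let $z$ solve the same equation in $\ell_2(\mathcal I)$ with $A$ in place of $A^n$. Then $|z_s|\le e^{CT}$, and Gronwall's inequality gives
$$\sup_{s\le T}|z^n_s-z_s|\le e^{CT}\int_0^T|(A^n_t-A_t)z_t|\,dt.$$
The right side tends to zero in $L^2$. To see this, apply (3) to finitely many coordinates of $z_t$, and use $\|A^n_t-A_t\|\le2C$ on the rest.

Given $\varepsilon>0$, we can therefore find a finite set $L\subseteq\mathcal I$ such that, for all large $n$,
$$\mathbf E\int_0^T\sum_{j\notin L}(z^{n,j}_s)^2\,ds\le\varepsilon^2.$$
Let $\bar F_n$ be obtained from $F_n$ by integrating out the Brownian coordinates outside $L$. The Poincaré inequality on Wiener space, applied to those coordinates, gives
$$\|Y^i_T-\bar F_n(W^{n,L})\|_{L^2}\le\varepsilon.$$
The function $\bar F_n$ is again $e^{CT}$-Lipschitz. Also
$$\sup_{t\le T}|W^{n,L}_t-W^L_t|\le\int_0^T|m^{n,L}_t-m^L_t|\,dt\to0\quad\text{in }L^2.$$
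Hence, for large $n$, $Y^i_T$ is within $2\varepsilon$ of $\bar F_n(W^L)$, which is a function of $W$.

Since $\varepsilon$, $i$ and $T$ were arbitrary, $Y$ is a function of $W$. Finally, $X=\lim_{t\to\infty}Y_t/t$ and $Z_t=Y_t-tX$. □

We now combine the two steps.

**Theorem 12.** *Suppose the system is permissive and has bounded degree, bounded interactions and a uniform gap. Let $\mu$ be any Gibbs measure, let $\sigma\sim\mu$ have phase $\Pi$, and let $\omega$ be an independent family of i.i.d. uniform labels on $V$. There is an equivariant map $(\sigma,\omega)\mapsto\omega'$ such that:*

1. *$\omega'$ is a family of i.i.d. uniform labels, independent of $\Pi$;*
2. *$(\sigma,\omega)$ is almost surely an equivariant function of $(\Pi,\omega')$.*

*Proof.* Use a fixed isomorphism of probability spaces to regard the label at $v$ as a pair $(U_v,Z^v)$. Here $U_v=(U_v^1,U_v^2,\dots)$ is a sequence of independent uniforms, and $Z^v$ is an independent standard Brownian motion in $\mathbb R^Q$.

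Fix integers $R'\ge R$ and $K\ge2$, with $R$ as in Theorem 10. In round $l=1,2,\dots$, every site $v$ draws the number $k=\lceil KU_v^l\rceil$. If $v$ is still unassigned and no other site in $B_{R'}(v)$ draws the same number, then $v$ joins the class $S_{(l-1)K+k}$. Almost surely the classes $S_1,S_2,\dots$ partition $V$, and each is $R'$-separated.

Let $\mathcal H_j$ be generated by $\Pi$, by $U$, and by the pairs $(\sigma_v,Z^v)$ with $v\in S_1\cup\dots\cup S_j$. Put $Y^v_t=tX^v+Z^v_t$. For $v\in S_j$, define
$$m^v_t=\mathbf E\big(X^v\bigm|\mathcal H_{j-1},\ (Y^w_s)_{w\in S_j,\,s\le t}\big),\qquad W^v_t=Y^v_t-\int_0^tm^v_s\,ds.$$
These definitions use only $\mu$ and the graph metric. So the map from $(\sigma,U,Z)$ to $\omega'=(U,W)$ is equivariant, as is $\Pi$.

Condition on $\mathcal H_{j-1}$, and put $D=S_1\cup\dots\cup S_{j-1}$. The conditional law of $\sigma$ is $\Pi(\cdot\mid\sigma_D)$. By Proposition 9(b), it is a limit of finite-volume measures whose volumes eventually contain any given finite subset of $S_j$.

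For a fixed tilt, the covariance matrix of finitely many coordinates is continuous in their law. Theorem 10 therefore shows that $(X^v)_{v\in S_j}$ satisfies the hypothesis of Theorem 11 with $C=4$.

It follows that, given $\mathcal H_{j-1}$, the $W^v$ with $v\in S_j$ are independent standard Brownian motions. Moreover, the $X^v$ and $Z^v_t$ with $v\in S_j$ have conditional variance zero given $\mathcal H_{j-1}$ and these Brownian motions. By induction, up to null sets,
$$\mathcal H_j=\sigma\big(\Pi,\ U,\ (W^v)_{v\in S_1\cup\dots\cup S_j}\big).\tag{5}$$

Thus, given $(\Pi,U)$, all the $W^v$ are independent standard Brownian motions, which proves the first assertion. Letting $j\to\infty$ in (5) shows that $(\Pi,\omega')$ determines $(\sigma,\omega)$. The inverse of an equivariant isomorphism is equivariant, which proves the second. □

If $\mu$ is extremal then $\Pi$ is constant, and Theorem 1 follows.

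To make Theorem 2 precise, let $G$ be the Cayley graph of an infinite finitely generated group, with edges labeled by generators. Write $B_r=B_r(o)$. Let $G_n$ be finite labeled graphs of maximum degree at most $\Delta$. A vertex of $G_n$ is *$r$-good* if its ball of radius $r$ is isomorphic to $B_r$ as a rooted labeled graph. We assume that, for every $r$, the proportion of $r$-good vertices tends to one.

A configuration on $G_n$ shows a pattern in $Q^{B_r}$ at each $r$-good vertex. Let $N_n(r,\delta)$ be the number of configurations whose empirical distribution of patterns is within total variation distance $\delta$ of the marginal of $\mu$ on $B_r$.

**Theorem 13.** *Under the assumptions of Theorem 12, let $\mu$ be a translation-invariant extremal Gibbs measure on this Cayley graph. For all $r$ and all $\delta>0$,*
$$\liminf_n\frac{\log N_n(r,\delta)}{|G_n|}\ge h(\mu).$$
*Conversely, for every $\varepsilon>0$ there are $r$ and $\delta>0$ for which the limit superior is at most $h(\mu)+\varepsilon$.*

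*Proof.* We recall the argument for the upper bound. Define $h_r$ in the same way as $h$, but condition only on sites in $B_r$. Then $h_r$ is a continuous concave function of a distribution on $Q^{B_r}$, and $h_r(\mu)\downarrow h(\mu)$.

Let $x$ be uniform among the counted configurations. Expand its entropy by the chain rule in a uniformly random order. At each good vertex, discard the conditioning outside its ball. By concavity,
$$\log N_n(r,\delta)\le|G_n|\,h_r(\bar\mu)+o(|G_n|),$$
where the average pattern distribution $\bar\mu$ is within $\delta$ of the marginal of $\mu$. Choose $r$ large and then $\delta$ small.

For the lower bound, fix $r,\delta,\varepsilon$ and use the construction of Theorem 12. Let $j$ be the index of the class containing $o$, and write $\mathcal H=\mathcal H_{j-1}$. Entropy $H$ and mutual information $I$ are computed for fixed $U$ and then averaged.

*Step 1: a spin is nearly determined by its own noise and the earlier classes.* We claim that, for large $R'$ and any $K$,
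$$\mathbf E\,H(\sigma_o\mid\mathcal H,W^o)\le\varepsilon.\tag{6}$$
Let $p$ be the law of $\sigma_o$ given $\mathcal H$. Let $p'$ be its law given $\mathcal H$ and all spins outside $B_{R'}$. By Lemma 6(a), the two have the same support and are at least $1/\kappa$ on it. Lemma 8 and Proposition 9(b) give
$$\mathbf E\|p-p'\|_\infty\le2qe^{-\theta R'}.$$

Let $\phi_p(y)$ be the mean of $X^o$ under the tilt of $p$ by $y$. This function is $q$-Lipschitz. All other sites of $S_j$ lie outside $B_{R'}$, so $m^o_t$ is a conditional expectation of $\phi_{p'}(Y^o_t)$. Lemma 6(c) gives
$$\mathbf E|m^o_t-\phi_p(Y^o_t)|\le4\kappa q^{3/2}e^{-\theta R'}.$$

Let $\bar Y$ solve $\bar Y_t=W^o_t+\int_0^t\phi_p(\bar Y_s)\,ds$. It is determined by $\mathcal H$ and $W^o$. By Gronwall's inequality, $\mathbf E|\bar Y_T-Y^o_T|\to0$ as $R'\to\infty$, for each fixed $T$.

The signs of the coordinates of $\bar Y_T$ equal $X^o$ unless $|Z^o_T|\ge T/2$ or $|\bar Y_T-Y^o_T|\ge T/2$. Choosing first $T$ and then $R'$ large makes the probability of error as small as we wish. Fano's inequality proves (6).

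*Step 2: a local rule retains almost all the entropy.* Let $\mathcal E$ be the event that $o$ is assigned in the first round. Its complement has probability at most $|B_{R'}|/K$. On $\mathcal E$, every site $w$ in an earlier class has $U^1_w<U^1_o$. Conditioning on fewer spins can only increase entropy, so for large $K$,
$$\mathbf E\big[\mathbf 1_{\mathcal E}\,H(\sigma_o\mid\mathcal H)\big]\ge h(\mu)-\varepsilon.$$

By Theorem 12, there are a radius $s$ and a $Q$-valued function $\psi$ of the labels $(U,W)$ in $B_s$ for which $\Pr(\psi\ne\sigma_o)$ is arbitrarily small. Make this probability less than $\delta/(2|B_r|)$, and small enough that $\mathbf E\,H(\sigma_o\mid\psi)\le\varepsilon$. Together with (6), this gives
$$\mathbf E\big[\mathbf 1_{\mathcal E}\,I(\psi;W^o\mid\mathcal H)\big]\ge h(\mu)-3\varepsilon.\tag{7}$$
By (5), conditioning on $\mathcal H$ is the same as conditioning on $U$ and on the values of $W$ in the earlier classes.

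*Step 3: run the rule on $G_n$.* Give the vertices of $G_n$ independent labels $(U,W)$. Define $x_v$ by $\psi$ at each $s$-good vertex, and give the other vertices a fixed spin. Form the first-round classes $S_1,\dots,S_K$ by the same rule as before.

Given $U$, the $W^v$ are independent. The chain rule therefore shows that the unconditional entropy of $x$ is at least
$$\mathbf E\,I(x;W)\ge\mathbf E\sum_{k=1}^K\sum_{v\in S_k}I\big(x_v;W^v\bigm|(W^w)_{w\in S_1\cup\dots\cup S_{k-1}}\big).$$
Each $(s+R')$-good vertex contributes the left side of (7), and all contributions are nonnegative. So the entropy of $x$ is at least $(h(\mu)-3\varepsilon-o(1))|G_n|$.

The expected pattern distribution of $x$ is within $\delta/2+o(1)$ of the marginal of $\mu$. Each pattern depends only on labels within a bounded distance. By Chebyshev's inequality, $x$ is among the counted configurations with probability $1-o(1)$. Its entropy is then at most $\log N_n(r,\delta)+o(|G_n|)$. Letting $\varepsilon\to0$ completes the proof. □

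## 3 Applications

For a permissive system, let $M_{vu}$ be the largest total variation distance between the heat bath distributions at $v$ for two assignments to its neighbors that differ only at $u$. The assignments need not be feasible. Let $\rho$ be the $\ell_2$ operator norm of the adjacency matrix of $G$.

**Observation 14.** *If $\|M\|_{\ell_2\to\ell_2}\le1-\varepsilon$, then the system has uniform gap $\varepsilon$.*

*Proof.* On a set of $n$ sites, with any boundary condition, the influence matrix is dominated by a principal submatrix of $M$. By [14, Theorem 6], the distance from stationarity after $T$ steps is at most $n(1-\varepsilon/n)^T$. Hence the spectral gap is at least $\varepsilon/n$. □

**Corollary 15.** *Let $G$ have maximum degree at most $\Delta$. Theorems 12 and 13 apply to each of the following systems. In particular, all their pure phases are factors of i.i.d.*

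*(a) The Ising model with bounded external fields and couplings of absolute value at most $\beta$, when $\rho\tanh\beta<1$.*

*(b) The Potts model, when $\rho\tanh(|\beta|/2)<1$.*

*(c) Proper $k$-colorings, when $k>\Delta+\rho$.*

*Proof.* Across an edge, the influences are at most $\tanh\beta$, $\tanh(|\beta|/2)$ and $1/(k-\Delta)$, respectively. Apply Observation 14. □

For planar graphs with $\Delta\ge6$ one has $\rho\le2\sqrt{3(\Delta-3)}$ [14, Corollary 17]. On the regular tree $\rho=2\sqrt{\Delta-1}$, so part (a) reaches beyond the uniqueness threshold as soon as $\Delta\ge6$.

The gap need not come from the influence matrix.

**Corollary 16.** *Theorems 12 and 13 apply to the hard-core model on a graph of bounded degree in either of the following cases.*

*(a) The graph is planar and $\lambda\le1/1443$.*

*(b) The bottom of the $\ell_2$ spectrum of the adjacency matrix is $-a$, where $a\ge1$ and $\lambda(a-1)<1$.*

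*Proof.* Under any boundary condition, the model is the hard-core model on a finite induced subgraph, say with $n$ vertices.

In case (a), Guo and Zhang [12, Theorem 9] prove that the spectral gap is at least $1/(2n)$.

In case (b), the least eigenvalue of the subgraph is at least $-a$. Choose $\delta\in(0,1)$ with $\lambda(a-1)\le1-\delta$. Chen, Chen, Chen, Yin and Zhang [6, Example 1.12 and (7)] prove that the gap is at least $\delta/((1+\lambda)n)$. □

The bound in (a) does not depend on the degree, whereas the uniqueness threshold on the regular tree is asymptotic to $e/\Delta$.

We next consider measures with free boundary conditions. For ferromagnetic Ising and Potts models, the finite-volume free measures converge to a Gibbs measure that is invariant under all automorphisms of $G$.

**Corollary 17.** *Let $G$ have bounded degree, let $\beta\ge0$, and suppose $\rho\tanh(\beta/2)<1$. Then the free Potts measure is extremal and is a factor of i.i.d. If $G$ is an infinite Cayley graph, it also satisfies the conclusion of Theorem 13.*

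*Proof.* Observation 14 applies to the Potts model on every finite induced subgraph, with the same $\varepsilon$. So the bound of Lemma 8 passes to the limit, as in Proposition 9(a), and the limit is extremal. Now use Corollary 15(b). □

For the Ising ferromagnet, Theorem 11 applies directly, and no bound on the degree is needed.

**Corollary 18.** *Let $\mu$ be the free, zero-field, ferromagnetic Ising measure on a countable graph. Suppose that the matrix $\big(\mu(\sigma_u\sigma_v)\big)_{u,v}$ is bounded on $\ell_2(V)$. Then $\mu$ is a factor of i.i.d., and its product with i.i.d. uniform labels is equivariantly isomorphic to i.i.d. uniform labels.*

*Proof.* Consider the free model on a finite subgraph, with arbitrary real external fields. The covariance of $\sigma_u$ and $\sigma_v$ is nonnegative by the FKG inequality. By the inequality of Ding, Song and Sun [7], it is at most the zero-field expectation of $\sigma_u\sigma_v$. By Griffiths' inequality, that expectation is at most $\mu(\sigma_u\sigma_v)$.

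This entrywise bound passes to the limit and verifies the hypothesis of Theorem 11 for $X=\sigma$. The map $(X,Z)\mapsto W$ is equivariant and invertible. □

On the $\Delta$-regular tree, the hypothesis of Corollary 18 holds exactly when $\tanh\beta<(\Delta-1)^{-1/2}$. Above this value the free measure is not a factor of i.i.d., by an argument of Sly presented in [15]. So the corollary is sharp there, apart from the endpoint.

## 4 Further Discussion

The two operator norms discussed at the end of [14] control different things. A bound below one in $\ell_\infty$ makes every boundary condition irrelevant, so there is a single phase. A bound below one in $\ell_2$ allows the boundary to select among many phases. Theorem 12 shows that, for the systems considered here, this selection is all that distinguishes a Gibbs measure from a function of independent noise.

We do not show that the factor is finitary, and we give no rate for its approximation by rules of finite radius. The proof also uses the gap under all boundary conditions. It therefore does not cover phases that relax quickly only under typical boundary conditions, such as colorings of trees with fewer than $\Delta$ colors.

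Finally, the isomorphism in Theorem 1 uses auxiliary labels of infinite entropy. On a Cayley graph it is natural to ask whether they can be removed, so that every invariant pure phase of a system satisfying our assumptions is itself isomorphic to a Bernoulli shift. For sofic groups, Theorem 13 shows that the base entropy of that shift would have to be $h(\mu)$. We leave this question open.
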